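# Frequentist Regret Analysis of Every Strategy with a Bayesian Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** I show that a Bayesian regret bound holding after every history implies a frequentist regret bound for the same strategy, with no inflated posterior or forced exploration. For standard non-informative priors the loss is polylogarithmic in the horizon in multi-armed bandits, finite linear partial monitoring and tabular reinforcement learning. This gives worst-case $\tilde O(\sqrt n)$ regret for unmodified information-directed sampling and posterior sampling, and the minimax rate for the Bayesian optimal strategy in every finite linear partial monitoring game. In structured problems these bounds are exponential in the problem size. For anytime square-root bounds, one explicit optimistic prior reduces the loss to the square root of the model complexity, in any problem with bounded rewards. Up to logarithmic factors, no prior does better in general.

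## 1 Introduction

A bandit strategy can be judged by its regret averaged over a prior, or by its regret at each fixed parameter. Bounds of the first kind often have short proofs that work for all priors. Bounds of the second kind have mostly been obtained one algorithm at a time. Lattimore (2016) did this for the finite-horizon Gittins index strategy with a flat Gaussian prior, and for the Bayesian optimal strategy with two arms. That article names Bernoulli noise, the finite-time cost of a wrong prior, linear bandits and partial monitoring as open directions. Behind them lies a general question. Must a strategy that is good by Bayesian standards also be good by frequentist ones? I show that it must, for explicit priors that do not depend on the strategy.

In round $t\le n$ the learner picks an action $I_t$ and receives an observation whose law depends on $I_t$ and an unknown parameter $\theta$. A strategy maps histories to distributions over actions. Let $r_\theta(a)$ be the mean reward of action $a$, let $v(\theta)=\max_a r_\theta(a)$, and let $\Delta_\theta(a)=v(\theta)-r_\theta(a)$. The regret is
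$$R_\theta(n)=\mathbb E_\theta\sum_{t=1}^n\Delta_\theta(I_t).$$
Write $\mathbb P_Q$ for the law of the interaction when $\theta$ is drawn from a prior $Q$. Let $\mathcal F_t$ be generated by the first $t$ rounds and let $Q_t$ be the posterior. A strategy has **Bayesian bound $B$ under $Q$** if for all $t\ge0$ and $k\ge1$,
$$\mathbb E_Q\Bigg[\sum_{s=t+1}^{\min\{t+k,\,n\}}\Delta_\theta(I_s)\,\Bigg|\,\mathcal F_t\Bigg]\le B(k)\quad\text{almost surely.}\tag{1}$$

The usual Bayesian analyses deliver exactly this. Suppose a strategy sees the history only through the posterior, and its Bayesian regret over $k$ rounds is at most $B(k)$ for all priors in a family closed under updating. Then (1) holds. If the strategy also uses the number of remaining rounds, then (1) holds with the constant bound $\max_{k\le n}B(k)$.

For example, let $\delta_t=\mathbb E_Q[\Delta_\theta(I_t)\mid\mathcal F_{t-1}]$ be the *posterior regret* of round $t$. Suppose there are $d$ arms and every posterior predictive reward is subgaussian with variance proxy $2$. Russo and Van Roy (2016) show that a round of Thompson sampling satisfies
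$$\delta_t^2\le 4d\,g_t,\tag{2}$$
where $g_t$ is the posterior mutual information between the optimal arm and the outcome of the round. Information-directed sampling (IDS; Russo and Van Roy, 2018) minimises $\delta_t^2/g_t$, so it satisfies (2) too. After any history the expected sum of the remaining $g_t$ is at most $\log d$. Both strategies therefore have $B(k)=2\sqrt{dk\log d}$.

An average does not usually control every parameter, and (1) alone is not enough. With a uniform prior, Thompson sampling can have almost linear worst-case regret in Bernoulli combinatorial bandits (Zhang and Combes, 2021). The known general routes from Bayesian to frequentist bounds all change the algorithm. Minimax duality produces a different strategy (Lattimore and Szepesvári, 2019), and Xu and Zeevi (2023) design a new belief in every round. Closer in spirit, Liu et al. (2022) show that any Gaussian agent with a good information ratio is robust to mis-specification, but their conclusion concerns Bayesian regret. Appendix D lists further related work. My contributions are the following.

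**Contribution 1** (Section 3). In the $d$-armed Gaussian bandit with the flat prior, *every* strategy with $B(k)=\sqrt{\Gamma k}$ and $\Gamma\geq 1$ satisfies
$$R_\mu(n)\le c\sqrt{\Gamma dn}\,\log^{9/2}n+c\sum_i\Delta_i\tag{3}$$
for all mean vectors $\mu$, where $\Delta_i$ is the gap of arm $i$. This covers IDS as originally defined. Horizon-dependent and polylogarithmic Bayesian bounds transfer as well.

**Contribution 2** (Section 3). A transfer with polylogarithmic loss holds in linear partial monitoring with any Gaussian prior, and the cost of mis-specifying the prior is explicit. It also holds for Bernoulli models and tabular reinforcement learning with a weak conjugate prior. Hence the Bayesian optimal strategy attains the minimax rate in every finite linear partial monitoring game. Also, exact posterior sampling for reinforcement learning (PSRL) has $\tilde O(\sqrt n)$ regret uniformly over all MDPs of a given size. I know of no earlier worst-case bound of this order for unmodified IDS or PSRL.

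**Contribution 3** (Section 4). In any problem with observed rewards in $[0,1]$, tilt an arbitrary prior by $e^{\gamma v(\theta)}$ for a suitable $\gamma$. Every strategy with $B(k)=\sqrt{\Gamma k}$ then has regret $O(\sqrt{\Gamma nK\log n})$ at all parameters with prior mass at least $e^{-K}$ nearby.

**Contribution 4** (Section 4). The extra factors $\sqrt d$ and $\sqrt K$ are necessary up to logarithms. For Bernoulli bandits this holds whatever prior is used.

## 2 Bounds on the Posterior Regret

The analysis has two steps. First, (1) makes the total posterior regret concentrate so strongly that the bound survives a change of measure from $\mathbb P_Q$ to $\mathbb P_\theta$. Second, the posterior rarely understates the true regret by much. This section carries out the first step.

**Conventions.** Throughout, $n\ge3$ and $\ell=\log n$. The letter $c$ denotes a positive universal constant whose value may differ between appearances. The standard Gaussian upper tail is $\bar\Phi$, and $1/\bar\Phi(z)\le c(1+z)e^{z^2/2}$ for $z\ge0$.

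The first lemma is a version of Khasminskii's (1959) lemma with a drift.

**Lemma 1.** *Suppose (1) holds for some $k$, with $b=B(k)>0$. Then for all stopping times $\sigma\le\tau\le n$,*
$$\mathbb E_Q\Bigg[\exp\Bigg(\frac1{2b}\sum_{t=\sigma+1}^{\tau}\delta_t-\frac{\tau-\sigma}{k}\Bigg)\,\Bigg|\,\mathcal F_\sigma\Bigg]\le2 .$$

**Proof.** Define $W_n=0$ and $W_{t-1}=\max\{0,\ \delta_t-b/k+\mathbb E_Q[W_t\mid\mathcal F_{t-1}]\}$. By backward induction,
$$W_t=\mathbb E_Q\Bigg[\sum_{s=t+1}^{\kappa}(\delta_s-b/k)\,\Bigg|\,\mathcal F_t\Bigg],\qquad \kappa=\min\{s\ge t:W_s=0\}.$$
Cover $(t,\kappa]$ by consecutive blocks of $k$ rounds. Whether a block is needed is known when it starts, and at most $1+(\kappa-t)/k$ blocks are needed. Applying (1) to each block and using $\delta_s\geq 0$ gives $0\le W_t\le b$. Therefore
$$\mathbb E_Q[b+W_t\mid\mathcal F_{t-1}]\le b+W_{t-1}-\delta_t+\frac bk\le(b+W_{t-1})\Big(1-\frac{\delta_t}{2b}+\frac1k\Big).$$
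Since $1+x\le e^x$ and $\delta_t$ is $\mathcal F_{t-1}$-measurable, the process $(b+W_t)\exp\big(\sum_{s\le t}\delta_s/(2b)-t/k\big)$ is a supermartingale. The claim follows from optional stopping and $b\le b+W_t\le2b$. ∎

**Lemma 2.** *Suppose in addition that $\mathbb P_\theta\ll\mathbb P_Q$ on $\mathcal F_n$. Then for all $\Lambda\ge0$,*
$$\mathbb P_\theta\Bigg\{\frac{d\mathbb P_\theta}{d\mathbb P_Q}\le e^\Lambda\ \text{ and }\ \sum_{t=1}^n\delta_t>2B(k)\Big(\frac nk+\Lambda+\ell\Big)\Bigg\}\le\frac2n .$$

**Proof.** By Lemma 1 and Markov's inequality, the second event has $\mathbb P_Q$-probability at most $2e^{-\Lambda-\ell}$. On the first event, changing measure costs a factor of at most $e^\Lambda$. ∎

By Bayes' rule, $d\mathbb P_\theta/d\mathbb P_Q$ is the ratio of the final posterior density to the prior density at $\theta$.

**Remark 3.** The proofs use only that $\delta_t$ is nonnegative and predictable and satisfies the block bound. Suppose (1) is known at time $t$ only on an event $E_t\in\mathcal F_t$. Then both lemmas hold with $\delta_t$ replaced by $\delta_t\mathbf 1\{E_0\cap\dots\cap E_{t-1}\}$.

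The second step relies on the following consequence of a standard inequality.

**Lemma 4.** *Let $\bar X_T$ be the average of the first $T$ terms of an i.i.d. sequence with mean $\mu$, either Bernoulli or unit-variance Gaussian. Let $\mathrm{kl}$ be the relative entropy in that family and let $U=\max_{1\le T\le n}T\,\mathrm{kl}(\bar X_T,\mu)$. Then*
$$\mathbb P\{U>4\ell\}\le c/n^2\qquad\text{and}\qquad\mathbb E\big[e^U\mathbf 1\{U\le4\ell\}\big]\le c\ell^3 .$$

**Proof.** Garivier (2013) proves that $\mathbb P\{U\ge x\}\le2e\lceil x\ell\rceil e^{-x}$ for all $x>0$. This gives the first claim. It also gives the second, because the expectation is at most $1+\int_0^{4\ell}e^x\,\mathbb P\{U>x\}\,dx$. ∎

Below, the observations from each arm, sensor or coin $j$ are drawn in advance and revealed in order. The corresponding variables $U_j$ are then independent. Let $G$ be the event that $U_j\le4\ell$ for all $j$.

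## 3 Regret Bounds for Non-Informative Priors

Consider first the setting of Lattimore (2016). There are $d<n$ arms with unit-variance Gaussian rewards and means $\mu\in\mathbb R^d$, and the prior is flat. Every arm is played once at the start. Afterwards the posterior has independent coordinates $\mathcal N(\hat\mu_i(t),1/T_i(t))$, where $\hat\mu_i(t)$ is the empirical mean and $T_i(t)$ is the number of plays. Condition (1) is required for $t\ge d$.

**Theorem 5.** *If a strategy has Bayesian bound $B$ under the flat prior, then for all $\mu$ and $k$,*
$$R_\mu(n)\le c\,\ell^{7/2}B(k)\Big(\frac nk+d\ell\Big)+\min\Bigg\{\sqrt{8dn},\sum_{i:\Delta_i>0}\frac8{\Delta_i}\Bigg\}+c\sum_{i=1}^d\Delta_i .$$
*It suffices that (1) holds after those histories in which $|\hat\mu_i(t)-\mu_i|\le\sqrt{8\ell/T_i(t)}$ for all $i$.*

**Proof.** Let arm 1 be optimal. Call a suboptimal arm $i$ *overestimated* in round $t>d$ if $\hat\mu_i(t-1)>\mu_i+\Delta_i/2$. Let $n_i$ be the expected number of rounds in which arm $i$ is played while overestimated. Then
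$$n_i\le\sum_{T\ge1}e^{-T\Delta_i^2/8}\le8/\Delta_i^2,$$
so $\Delta_in_i\le\min\{8/\Delta_i,\sqrt{8n_i}\}$. Since $\sum_in_i\le n$, these plays cost at most the second term of the bound. The first $d$ rounds cost $\sum_i\Delta_i$.

Let $w=\bar\Phi(\sqrt{2U_1})$. In every round $t>d$ the posterior probability of $\{\theta_1\ge\mu_1\}$ is at least $w$. If arm $i$ is suboptimal and not overestimated, then posterior independence and Jensen's inequality give
$$\int\Delta_\theta(i)\,dQ_{t-1}\ge\int(\theta_1-\theta_i)_+\,dQ_{t-1}\ge w\,\big(\mu_1-\hat\mu_i(t-1)\big)_+\ge\frac{w\Delta_i}2 .$$
Let $y_t$ be the conditional expectation, given $\mathcal F_{t-1}$, of the true regret incurred on such arms in round $t$. Averaging the display over the choice of arm shows that $y_t\le2\delta_t/w$.

Now condition on $\mathcal F_d$, so that $Q_d$ serves as a proper prior. On $G$, the ratio of the densities of $Q_n$ and $Q_d$ at $\mu$ is at most
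$$\prod_i\sqrt{T_i(n)}\;e^{(\hat\mu_i(d)-\mu_i)^2/2}\le e^{5d\ell}.$$
On $G$, every history is also of the kind named in the theorem. By Lemmas 2 and 4 and Remark 3, except with probability $c/n$, the event $G$ holds and $\sum_{t>d}\delta_t\le cB(k)(n/k+d\ell)$. Moreover $1/w\le c\sqrt\ell\,e^{U_1}$ on $G$. Hence
$$\mathbb E_\mu\sum_{t>d}y_t\le cB(k)\Big(\frac nk+d\ell\Big)\sqrt\ell\;\mathbb E\big[e^{U_1}\mathbf 1_G\big]+c\max_i\Delta_i ,$$
and Lemma 4 completes the proof. ∎

Choosing $k=\lceil n/d\rceil$ gives (3). In particular, IDS with the flat prior has regret at most $cd\sqrt n\log^5n+c\sum_i\Delta_i$. The last sentence of the theorem also gives problem-dependent guarantees such as the following, which is proved in Appendix A.

**Corollary 6.** *Suppose that for every $n$ and after every history, the posterior expected regret over the remaining rounds is at most $\kappa\ge1$ times that of the Bayesian optimal strategy. If the coordinates of $\mu$ are distinct, then $R_\mu(n)=O(\kappa\log^7n)$, with a constant depending only on $\mu$.*

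**Linear bandits and partial monitoring.** Now let $\theta\in\mathbb R^D$, and let there be finitely many actions with $r_\theta(a)=\langle x_a,\theta\rangle$. There are $N$ *sensors* $u_1,\dots,u_N\in\mathbb R^D$. Playing $a$ reveals $\langle u_j,\theta\rangle$ plus independent standard Gaussian noise, for each $j$ in a known set that depends on $a$. The reward need not be observed. This is finite linear partial monitoring, and it includes linear bandits, semi-bandits and graph feedback.

**Theorem 7.** *Let $Q=\mathcal N(\nu,\Sigma)$ be non-degenerate, and put*
$$\zeta=\|\theta-\nu\|_{\Sigma^{-1}},\qquad\Lambda=\frac{\zeta^2}2+\frac D2\log\Big(1+n\sum_ju_j^\top\Sigma u_j\Big).$$
*If a strategy has Bayesian bound $B$ under $Q$, then*
$$R_\theta(n)\le(c\ell^4)^N(1+\zeta)e^{\zeta^2/2}(\Lambda+\ell)\,B(n)+cN\max_a\Delta_\theta(a).$$
*It suffices that (1) holds whenever the posterior mean $\nu_t$ satisfies $\|\nu_t-\theta\|^2_{\Sigma^{-1}}\le\zeta^2+8N\ell$.*

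**Proof.** Change coordinates so that $\Sigma=I$. Suppose that after round $t$ sensor $j$ has been read $T_j$ times, with total noise $S_j$. The posterior is $\mathcal N(\nu_t,V^{-1})$, where
$$V=I+\sum_jT_ju_ju_j^\top,\qquad V(\theta-\nu_t)=\theta-\nu-\sum_jS_ju_j .$$
Omit the unread sensors. Let $M$ be the block matrix $[\,I,\sqrt{T_1}u_1,\dots,\sqrt{T_N}u_N\,]$ and let $y=(\theta-\nu,-S_1/\sqrt{T_1},\dots,-S_N/\sqrt{T_N})$. Then $V=MM^\top$ and $V(\theta-\nu_t)=My$. Since $M^\top(MM^\top)^{-1}M$ is an orthogonal projection,
$$\|\theta-\nu_t\|^2\le\|\theta-\nu_t\|_V^2\le\|y\|^2\le z^2,\qquad\text{where }z^2=\zeta^2+2\sum_jU_j.\tag{4}$$
In particular, on $G$ every history is of the kind named in the theorem.

Let $a^*$ be optimal for $\theta$. On the half-space $\{\theta':\langle x_{a^*}-x_a,\theta'-\theta\rangle\ge0\}$ we have $\Delta_{\theta'}(a)\ge\Delta_\theta(a)$. By (4), this half-space has posterior mass at least $\bar\Phi(z)$. Thus
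$$\mathbb E_\theta[\Delta_\theta(I_t)\mid\mathcal F_{t-1}]\le\delta_t/\bar\Phi(z).$$
By independence and Lemma 4,
$$\mathbb E\big[\mathbf 1_G/\bar\Phi(z)\big]\le c\big(1+\zeta+\sqrt{8N\ell}\big)e^{\zeta^2/2}(c\ell^3)^N\le(c\ell^4)^N(1+\zeta)e^{\zeta^2/2}.$$
Finally, the ratio of posterior to prior density at $\theta$ is always at most $\sqrt{\det V}\,e^{\zeta^2/2}\le e^\Lambda$. Apply Lemma 2 with $k=n$, together with Remark 3 and Lemma 4. Except with probability $cN/n$, the event $G$ holds and $\sum_t\delta_t\le4B(n)(\Lambda+\ell)$. Combining these bounds proves the theorem. ∎

In a linear bandit with finitely many actions, Thompson sampling and IDS satisfy (2) with a constant that depends on the prior variance. Both therefore have $\tilde O(\sqrt n)$ regret uniformly over bounded sets of parameters, with no inflation of the posterior. For the Bayesian optimal strategy, the rate need not be known in advance.

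**Corollary 8.** *Fix a game and let $R^*(n)$ be its minimax regret over $\|\theta\|\le1$. There is a constant $C$, depending only on the game, such that the Bayesian optimal strategy for the prior $\mathcal N(0,I)$ satisfies*
$$\sup_{\|\theta\|\le1}R_\theta(n)\le C\ell^{4N+2}\,(R^*(n)+1).$$

**Proof.** After a history of the kind named in Theorem 7, the posterior has covariance at most $I$ and mean of norm $O(\sqrt\ell)$. So there is a radius $1\le h\le C\sqrt\ell$ with $\int\|\theta'\|\mathbf 1\{\|\theta'\|>h\}\,dQ_t\le1/n$.

From there, one could run a near-minimax strategy on the observations divided by $h$, adding independent noise to restore unit variance. Its regret is at most $h(R^*(n)+1)$ when $\|\theta'\|\le h$, and at most $Cn\|\theta'\|$ always. The Bayesian optimal strategy does no worse in posterior expectation. Theorem 7 therefore applies with $B(n)=C\sqrt\ell\,(R^*(n)+1)$. ∎

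Up to logarithms, $R^*(n)$ is of order $0$, $\sqrt n$, $n^{2/3}$ or $n$, depending on the observability of the game (Kirschner et al., 2020). Bayesian planning attains the right rate in each case.

**Bernoulli noise and reinforcement learning.** Suppose there are $m$ coins with biases $\theta\in[0,1]^m$, and each action is associated with at most $p$ of them. Playing an action tosses some of its coins, at most once each. Which coin is tossed next may depend on earlier outcomes and on independent randomness. All tosses are observed, and the reward is a $[0,1]$-valued function of the action, the tosses and that randomness. Consequently $r_\theta(a)$ is affine in each coordinate of $\theta$. Bernoulli bandits are the case $p=1$.

The example of Zhang and Combes rules out the uniform prior. The right analogue of the flat Gaussian prior turns out to be nearly flat in the log-odds.

**Theorem 9.** *Let $Q$ be a product of Beta distributions whose parameters all lie in $[1/(m\ell),\,1/\ell]$. If a strategy has Bayesian bound $B$ under $Q$, then*
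$$\sup_{\theta\in[0,1]^m}R_\theta(n)\le(cm\ell)^{11p}\,(B(n)+1).$$

The proof needs one more lemma, which is established in Appendix B.

**Lemma 10.** *Let $Z\sim\mathrm{Beta}(a,b)$, let $q\in(0,1)$ and let $\kappa=(a+b)\,\mathrm{kl}(\frac a{a+b},q)$. Then both $\mathbb P\{Z\le q\}$ and $\mathbb P\{Z\ge q\}$ are at least $c\min\{1,a,b\}\,e^{-\kappa}/(1+\kappa)$.*

**Proof of Theorem 9.** Clipping each $\theta_j$ to $[n^{-2},1-n^{-2}]$ changes $v(\theta)$ by at most $m/n^2$. It changes the law of the history by at most $m/n$ in total variation. The regret therefore changes by at most $2m$, so assume that $\theta$ has been clipped.

Suppose coin $j$ has prior $\mathrm{Beta}(\alpha,\beta)$ and has shown $s$ heads in $T$ tosses. Apply Lemma 10 to its posterior with $q=\theta_j$. By convexity of $\mathrm{kl}(\cdot,q)$,
$$\kappa\le T\,\mathrm{kl}(s/T,\theta_j)+(\alpha+\beta)\log(n^2)\le U_j+4 .$$
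So on $G$, at all times, the posterior of coin $j$ has mass at least $w_j=ce^{-U_j}/(m\ell^2)$ on each side of $\theta_j$.

Keep all the mass on the side of $\theta_j$ opposite the posterior mean, and a suitable fraction of the rest. This gives a measure that is dominated by the posterior, has mass at least $w_j$, and has mean exactly $\theta_j$ after normalisation.

Let $a^*$ be optimal, and let $J$ be the set of coins associated with $a$ or $a^*$. Replace the posterior of each coin in $J$ by the measure just constructed. We have $\Delta_{\theta'}(a)\ge\max\{0,r_{\theta'}(a^*)-r_{\theta'}(a)\}$. The difference of rewards is affine in each coordinate and depends only on the coins in $J$. Therefore on $G$,
$$\int\Delta_{\theta'}(a)\,dQ_{t-1}(\theta')\ge\Delta_\theta(a)\prod_{j\in J}w_j .$$
It follows that $\mathbb E_\theta[\Delta_\theta(I_t)\mid\mathcal F_{t-1}]\le Y\delta_t$ on $G$, where $Y=\sum_{|J|\le2p}\prod_{j\in J}w_j^{-1}$. The sum has at most $(m+1)^{2p}$ terms, so independence and Lemma 4 give
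$$\mathbb E[Y\mathbf 1_G]\le(cm^2\ell^5)^{2p}.$$

It remains to bound the density ratio. Write $\mathrm B$ for the Beta function. Since $\alpha,\beta\le1$, we have $\mathrm B(\alpha,\beta)\le1/\alpha+1/\beta$ and
$$\mathrm B(\alpha+s,\beta+T-s)\ge\mathrm B(1+s,1+T-s)=\frac1{(T+1)\binom Ts}.$$
The ratio of posterior to prior density for coin $j$ is therefore
$$\frac{\theta_j^s(1-\theta_j)^{T-s}\,\mathrm B(\alpha,\beta)}{\mathrm B(\alpha+s,\beta+T-s)}\le2m\ell(n+1).$$
Apply Lemma 2 with $k=n$ and $\Lambda=cm^2\ell$. Except with probability $cm/n$, the event $G$ holds and $\sum_t\delta_t\le cm^2\ell B(n)$. Hence $R_\theta(n)\le(cm^2\ell^5)^{2p}\,cm^2\ell B(n)+cm$, which implies the claim. ∎

**Corollary 11.** *Consider episodic MDPs with $S$ states, $A$ actions, $H$ stages, stage-dependent transitions, Bernoulli rewards and a fixed initial state. Give the transition rows independent symmetric Dirichlet priors with parameter $1/(S\ell)$, and give the mean rewards independent $\mathrm{Beta}(1/\ell,1/\ell)$ priors. Then on every such MDP, the regret of PSRL over $n$ episodes is at most $C\sqrt n\log^Cn$, where $C$ depends only on $S,A,H$.*

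**Proof.** A round is an episode, an action is a deterministic policy, and rewards are divided by $H$. Represent each transition by $S-1$ coins. The next state is the index of the first coin showing heads, or $S$ if there is none. A symmetric Dirichlet prior with parameter $\alpha$ makes these coins independent with laws $\mathrm{Beta}(\alpha,(S-j)\alpha)$. No coin is tossed twice in an episode, so Theorem 9 applies with $m=S^2AH$ and $p=S^2H$.

Osband et al. (2013) prove that for any prior on MDPs with $S'$ states, PSRL has Bayesian regret $O(HS'\sqrt{AT\log(S'AT)})$ over $T$ steps. Taking $S'=SH$ and $T=kH$ gives (1) with $B(k)=\sqrt{\Gamma k}$ and $\Gamma=cS^2AH^3\log(SAHn)$. ∎

## 4 Regret Bounds for an Optimistic Prior

Theorems 7 and 9 lose factors that are exponential in $N$ and $p$. Exponentially bad behaviour does occur for Thompson sampling in high dimensions (Hamidi and Bayati, 2020; Zhang and Combes, 2021). I now remove it by changing only the prior.

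In this section the parameters, actions and observations lie in arbitrary standard Borel spaces, and $v$ is measurable. The only structural assumption is that each observation includes the reward $X_t\in[0,1]$. Given a prior $Q^0$ and $\gamma\ge1$, define
$$dQ(\theta)\propto e^{\gamma v(\theta)}\,dQ^0(\theta).\tag{5}$$
Favouring parameters of high value goes back to Kumar and Becker (1982). Exponential tilts were used by Dann et al. (2021) and Zhang (2022) for particular sampling algorithms with modified likelihoods. Here the posterior is exact and the strategy is arbitrary.

**Theorem 12.** *Let $\Gamma\ge1$, and suppose a strategy has Bayesian bound $B(k)=\sqrt{\Gamma k}$ under (5). Then for every probability measure $\rho$,*
$$\int R_\theta(n)\,d\rho(\theta)\le\frac{n\,(\mathrm{KL}(\rho\,\|\,Q^0)+1)}{\gamma}+54\,\Gamma\gamma\log_2(8\gamma).$$

The tilt can reduce the mass of the true parameter by a factor $e^{-\gamma}$, which makes a direct use of Lemma 2 too expensive. The proof shows that whenever the change of measure is expensive, the posterior is optimistic enough to pay for it.

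**Proof.** Let $K=\mathrm{KL}(\rho\|Q^0)$. The regret is at most $n$, so assume $K\le\gamma$. Let $\rho_t$ and $Q^0_t$ be the posteriors obtained from $\rho$ and $Q^0$, and write $\rho_t[f]$ for the integral of $f$. Put
$$L_t=\mathrm{KL}(\rho_t\|Q_t),\qquad L^0_t=\mathrm{KL}(\rho_t\|Q^0_t).$$
The chain rule gives $\mathbb E_\rho L^0_t\le K$. Since $dQ_t\propto e^{\gamma v}dQ^0_t$, Jensen's inequality gives
$$L_t=L^0_t-\gamma\rho_t[v]-\log Q_t[e^{-\gamma v}]\le L^0_t+\gamma\big(Q_t[v]-\rho_t[v]\big).$$
In particular $L_0\le2\gamma$. With $Z_t=Q_{t-1}[v]-X_t$, it follows that
$$\int R_\theta(n)\,d\rho=\mathbb E_\rho\sum_{t=1}^n\big(\rho_{t-1}[v]-X_t\big)\le\frac{nK}\gamma+\mathbb E_\rho\sum_{t=1}^n\Big(Z_t-\frac{L_{t-1}}\gamma\Big).\tag{6}$$

I claim that for $\varepsilon\in(0,1]$ and stopping times $\sigma\le\tau\le n$,
$$\mathbb E_\rho\Bigg[\sum_{t=\sigma+1}^\tau(Z_t-3\varepsilon)\,\Bigg|\,\mathcal F_\sigma\Bigg]\le\frac{3\Gamma}\varepsilon(L_\sigma+1).\tag{7}$$
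Given $\mathcal F_\sigma$, the relative entropy between the laws of the remaining history under $\mathbb P_\rho$ and $\mathbb P_Q$ is at most $L_\sigma$, by data processing. So for any bounded function $f$ of the history, the Donsker–Varadhan inequality gives
$$\mathbb E_\rho[f\mid\mathcal F_\sigma]\le L_\sigma+\log\mathbb E_Q[e^f\mid\mathcal F_\sigma].\tag{8}$$
Take $k=\lceil\Gamma/\varepsilon^2\rceil$, so that $b=B(k)\le\sqrt2\,\Gamma/\varepsilon$ and $b/k\le\varepsilon$. Lemma 1 and (8) show that
$$\mathbb E_\rho\Bigg[\sum_{t=\sigma+1}^\tau(\delta_t-2\varepsilon)\,\Bigg|\,\mathcal F_\sigma\Bigg]\le2b(L_\sigma+\log2).$$
Under $\mathbb P_Q$ the variables $Z_t-\delta_t$ are martingale differences, each with conditional range of length at most one. By Hoeffding's lemma, $\exp\big(8\varepsilon\sum_{s\le t}(Z_s-\delta_s-\varepsilon)\big)$ is a supermartingale. Then (8) gives
$$\mathbb E_\rho\Bigg[\sum_{t=\sigma+1}^\tau(Z_t-\delta_t-\varepsilon)\,\Bigg|\,\mathcal F_\sigma\Bigg]\le\frac{L_\sigma}{8\varepsilon}.$$
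Adding the last two displays proves (7), because $2\sqrt2+1/8<3$.

Now let $\lambda_j=2^{1-j}\gamma$ and $J=\min\{j:\lambda_j\le1\}$. For $0\le j\le J$, let $\sigma_j$ be the first $t\le n$ with $L_t\le\lambda_j$, or $n$ if there is none. Set $\sigma_{J+1}=n$ and note that $\sigma_0=0$. Stage $j$ consists of the rounds $\sigma_j<t\le\sigma_{j+1}$. Put $\varepsilon_j=\lambda_j/(6\gamma)$.

During a stage $j<J$ we have $L_{t-1}>\lambda_j/2$, while for the last stage $\lambda_J\le1$. In both cases $3\varepsilon_j\le(L_{t-1}+1)/\gamma$. Therefore
$$\sum_{t=1}^n\Big(Z_t-\frac{L_{t-1}}\gamma\Big)\le\frac n\gamma+\sum_{j=0}^J\ \sum_{t=\sigma_j+1}^{\sigma_{j+1}}(Z_t-3\varepsilon_j).$$
If $\sigma_j=n$, then stage $j$ is empty. Otherwise $L_{\sigma_j}\le\lambda_j$. By (7) and $\lambda_j>1/2$, each stage contributes at most $18\Gamma\gamma(1+1/\lambda_j)\le54\Gamma\gamma$ in expectation. There are at most $\log_2(8\gamma)$ stages. Substituting into (6) finishes the proof. ∎

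**Corollary 13.** *Let $K\ge1$ and take $\gamma=\max\{1,\sqrt{nK/(\Gamma\ell)}\}$ in Theorem 12. Suppose $Q^0$ gives mass at least $e^{-K}$ to the parameters whose observation laws are, for every action, within $n^{-2}$ of those of $\theta$ in total variation. Then $R_\theta(n)\le c\sqrt{\Gamma nK\log n}$.*

**Proof.** The claim is trivial if $K>n$ or $\Gamma\ell>n$. Otherwise let $\rho$ be $Q^0$ conditioned on the set in question. Then $\mathrm{KL}(\rho\|Q^0)\le K$, and every $\theta'$ in the set has $R_\theta(n)\le R_{\theta'}(n)+2$. Apply Theorem 12. ∎

For a finite class $\Theta$ with uniform $Q^0$, one may take $K=1+\log|\Theta|$. For the MDPs of Corollary 11 with uniform $Q^0$ on the coins, $K=O(S^2AH\log(SAHn))$. So exact PSRL with the tilted prior has worst-case regret $\tilde O(S^2AH^3\sqrt n)$. Without a tilt, the regret of Thompson sampling can be polynomial in the reciprocal of the prior mass (Liu and Li, 2016).

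For $d$ arms and $\Gamma=\tilde O(d)$, both (3) and Corollary 13 give regret $\tilde O(d\sqrt n)$. This exceeds the minimax rate by a factor $\sqrt d$. The last theorem, proved in Appendix C, shows that the loss is unavoidable.

**Theorem 14.** *There are universal constants $c,c',n_0>0$ such that the following holds for $d\ge2$ and $n\ge\max\{d^2,n_0\}$. Consider a $d$-armed bandit, either Gaussian with the flat prior, or Gaussian or Bernoulli with any prior on $[0,1]^d$. Then some strategy has Bayesian bound $B(k)=c\sqrt{dk\ell}$, and yet $R_\mu(n)\ge c'd\sqrt n/\ell$ for some $\mu\in[1/4,3/4]^d$.*

## 5 Discussion

With a suitable prior, a strategy that never expects to suffer much regret does not suffer much at any parameter. The argument uses nothing about how actions are chosen, so any new bound of the form (1) comes with a frequentist counterpart. This generality has a price, and several questions remain.

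**Sharp rates.** The results do not give the Lai–Robbins constant. For Thompson sampling and the Gittins index strategy in unstructured bandits, the existing direct analyses are sharper. The strategy in Theorem 14 is deliberately wasteful, and it would be useful to find a general condition that excludes it and removes the factor $\sqrt d$.

**Logarithmic factors.** Theorem 7, and Theorem 9 for large $p$, describe the dependence on $n$ for a problem of fixed size. Their constants are not practical, and I do not know the correct powers of the logarithm.

**Dependence on the horizon.** The Gaussian priors above do not depend on $n$. The Beta priors depend on it through $\log n$, and the tilt depends on it through $\gamma$. Theorem 12 also needs (1) on short windows, so it does not cover the finite-horizon Bayesian optimal strategy.

**Computation.** The priors in Section 3 are conjugate, but (5) generally is not. When its posteriors can be sampled efficiently is a separate question.

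## References

- M. Abeille, D. Janz and C. Pike-Burke. When and why randomised exploration works (in linear bandits). ALT, 2025.
- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013a.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013b.
- S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.
- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. NeurIPS, 2013.
- C. Dann, M. Mohri, T. Zhang and J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.
- A. Garivier. Informational confidence bounds for self-normalized averages and applications. IEEE Information Theory Workshop, 2013.
- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
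- A. Gopalan and S. Mannor. Thompson sampling for learning parameterized Markov decision processes. COLT, 2015.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- R. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory of Probability and its Applications, 1959.
- J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. COLT, 2018.
- J. Kirschner, T. Lattimore and A. Krause. Information directed sampling for linear partial monitoring. COLT, 2020.
- P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. IEEE Transactions on Automatic Control, 1982.
- T. Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. COLT, 2016.
- T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
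- T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. ALT, 2016.
- Y. Liu, A. Devraj, B. Van Roy and K. Xu. Gaussian imagination in bandit learning. arXiv:2201.01902, 2022.
- I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. Operations Research, 2018.
- Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. arXiv:2310.00806, 2023.
- R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. NeurIPS, 2021.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.

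## A Proof of Corollary 6

UCB plays an arm with gap $\Delta$ at most $c(1+\ell/\Delta^2)$ times in expectation (Lattimore and Szepesvári, 2020, Chapter 7). Restarting UCB is always an option. So after any history, the remaining posterior regret of the Bayesian optimal strategy is at most the posterior mean of
$$c\sum_{i\ne j}\Big(f(|\theta_i-\theta_j|)+|\theta_i-\theta_j|\Big),\qquad f(x)=\min\{nx,\ell/x\}\le\sqrt{n\ell}.$$

Let $\eta=\min_{i\ne j}|\mu_i-\mu_j|$ and consider a history of the kind named in Theorem 5. Then $\theta_i-\theta_j$ is Gaussian with standard deviation $s\le\sqrt2$, and its mean is within $4s\sqrt\ell$ of $\mu_i-\mu_j$. Its expected absolute value is therefore $O(\sqrt\ell)$.

If $s\le\eta/(12\sqrt\ell)$, then $|\theta_i-\theta_j|\ge\eta/2$ except with probability $2/n^2$, so the mean of $f$ is $O(\ell)$. Otherwise the density of $\theta_i-\theta_j$ is $O(\sqrt\ell)$. Since $\int_0^1f=O(\ell^2)$ and $f\le\ell$ on $[1,\infty)$, the mean of $f$ is then $O(\ell^{5/2})$. Theorem 5 applies with $k=n$ and $B(n)=O(\kappa\ell^{5/2})$. ∎

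## B Proof of Lemma 10

Put $T=a+b$, $x_0=a/T$, $u=ab/T$ and $h=T|x_0-q|$. The log-odds of $Z$ has density
$$f(y)=\frac{x^a(1-x)^b}{\mathrm B(a,b)},\qquad x=\frac1{1+e^{-y}} .$$
At $y_0=\log(q/(1-q))$ this equals $e^{-\kappa}\phi(T)/(\phi(a)\phi(b))$, where $\phi(s)=\Gamma(s)e^ss^{-s}$ and $\Gamma(\cdot)$ is the Gamma function. By Stirling's formula and the limit $s\Gamma(s)\to1$ as $s\to0$, the function $\phi(s)$ is within constant factors of $1/\min\{s,\sqrt s\}$. Also, $T$ is within a factor of two of $\max\{a,b\}$, and $u$ is within a factor of two of $\min\{a,b\}$. Hence
$$f(y_0)\ge ce^{-\kappa}\min\{u,\sqrt u\}.$$

Next, $|(\log f)'(y_0)|=h$ and $(\log f)''=-Tx(1-x)$. The function $\log(x(1-x))$ is 1-Lipschitz in $y$. So for $|y-y_0|\le1$,
$$Tx(1-x)\le eTq(1-q)\le e(u+h).$$
It follows that $f(y)\ge cf(y_0)$ whenever $|y-y_0|\le\eta$, where $\eta=1/(1+h+\sqrt{u+h})$. Each tail therefore has mass at least $c\eta f(y_0)$.

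Finally,
$$\kappa=T\int_{x_0}^q\frac{x-x_0}{x(1-x)}\,dx\ge\frac{h^2}{2(u+h)} .$$
This gives $h\le2\kappa+\sqrt{2\kappa u}$, and so $1/\eta\le c(1+\kappa)(1+\sqrt u)$. The lemma follows because $\min\{u,\sqrt u\}/(1+\sqrt u)\ge\min\{1,u\}/2$. ∎

## C Proof of Theorem 14

Let $s=\lfloor\sqrt n/d\rfloor$, let $h=ds\ge\sqrt n/2$, and let $w=2\sqrt{\ell/h}$. Choose $n_0$ large enough that $3w\le1/4$. Consider the vectors $\mu$ with $\mu_1=3/4$ and $\mu_j\in\{1/4,\,1/4+3w\}$ for $j\ge2$. For each of them I define a strategy $\pi^\mu$.

**The strategy.** Play every arm once. Then run $d-1$ blocks of $hs$ rounds, labelled $j=2,\dots,d$. These fit within the horizon because $d+(d-1)ds^2\le n$. The strategy keeps a flag, which starts on.

At the start of block $j$, compute the posterior predictive probability that the average of $h$ fresh rewards from arm $j$ lies in $[\mu_j-w,\mu_j+w]$. The block is *active* if the flag is on and this probability is at most $1/2$. In an active block, every $s$th round is a *probe*, in which arm $j$ is played.

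The flag is switched off, and probing ends for good, in either of two cases:

- A probe is due and the posterior expected gap of arm $j$ exceeds $9\sqrt\ell$.
- The average of the $h$ probes in a block misses its interval.

All other rounds use Thompson sampling. After a history that is impossible under the prior, use the prior in place of the posterior.

**The Bayesian bound.** Fix a history and a window of $k$ further rounds. By (2), the Thompson sampling rounds cost at most $2\sqrt{dk\log d}$. For a prior on $[0,1]^d$, the initial rounds cost at most $\min\{d,k\}\le\sqrt{dk}$.

Under $\mathbb P_Q$, the flag survives a newly started active block with conditional probability at most $1/2$. The expected number of active blocks meeting the window is therefore at most $3$. Each contributes at most $\min\{h,1+k/s\}\le1+\sqrt{dk}$ probes, and each probe has posterior regret at most $9\sqrt\ell$. So (1) holds with $B(k)=c\sqrt{dk\ell}$.

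**The regret.** Run $\pi^\mu$ on the bandit $\mu$. Each probe average misses its interval with probability at most $2/n^2$. For a prior on $[0,1]^d$, the gap condition is never triggered. For the flat prior, on the event $G$ every posterior expected gap is at most
$$\tfrac12+2\sqrt{8\ell}+\sqrt{2\log d}\le9\sqrt\ell .$$
So if $n_0$ is large enough, the flag stays on throughout with probability at least $7/8$.

Fix $j\ge2$ and all coordinates of $\mu$ other than $\mu_j$. Let $\mathbb P^0$ and $\mathbb P^1$ be the laws of the history for the two values of $\mu_j$. The two corresponding strategies agree before block $j$. For $b\in\{0,1\}$, let $C^b$ be the event that the $b$th interval has predictive probability above $1/2$ at the start of that block. The intervals are disjoint, so $C^0$ and $C^1$ are disjoint.

If under $\mathbb P^0$ arm $j$ is played at least $1/(384w^2)$ times in expectation before block $j$, then $\mathbb E^0T_j(n)\ge h/(1536\ell)$.

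Otherwise, note that each play of arm $j$ contributes relative entropy at most $48w^2$. By Pinsker's inequality, the two laws of the history before block $j$ are within $1/4$ in total variation. Then $\mathbb P^0(C^0)+\mathbb P^1(C^1)\le5/4$, so $\mathbb P^b(C^b)\le5/8$ for some $b$. Under this law, arm $j$ is probed $h$ times with probability at least $1/4$.

In both cases, the average of $\mathbb E\,T_j(n)$ over the two values of $\mu_j$ is at least $ch/\ell$. Every suboptimal arm has gap at least $1/4$. Summing over $j$ and averaging over $\mu$ shows that for some $\mu$, the strategy $\pi^\mu$ has $R_\mu(n)\ge c'd\sqrt n/\ell$. ∎

## D A Brief History of the Two Kinds of Bound

- Agrawal and Goyal (2013a) analyse Thompson sampling through the expected reciprocal of the probability of an optimistic sample. The second step of the proofs in Section 3 is in this spirit.
- Bubeck and Liu (2013), Osband et al. (2013) and Russo and Van Roy (2016, 2018) prove Bayesian bounds that hold for all priors.
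- Agrawal and Goyal (2013b), Agrawal and Jia (2017) and Kirschner and Krause (2018) obtain frequentist bounds for modified versions of these algorithms. They use inflated variances, repeated optimistic samples and confidence sets, respectively.
- Gopalan and Mannor (2015) give instance-dependent frequentist bounds for posterior sampling in parameterised MDPs, under conditions on the model and the prior.
- Abeille et al. (2025) show that linear Thompson sampling needs no inflation when the action set is smooth and strongly convex.
- Goo and Hong (2026) show that unmodified PSRL has minimax-optimal leading-order *Bayesian* regret for all priors.
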